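\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\uh}{\hat u}
\newcommand{\Psih}{\hat\Psi}
\newcommand{\Phih}{\hat\Phi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}

\title[Singular arcs violating the Legendre--Clebsch condition]
{Optimal singular arcs violating\\ the Legendre--Clebsch condition;\\
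sharp regularity for the Schr\"odinger equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we study the Legendre--Clebsch condition for the bilinear Schr\"odinger equation, with a tracking cost and a bounded scalar control entering linearly. Aronna, Bonnans and Kr\"oner obtained it for an initial state and targets in $H^1_0$, although its coefficient is a continuous function of time for all $L^2$ data. For a $W^{2,\infty}$ potential on any open set, we prove that the condition is necessary when the Sobolev exponents $s\ge0$ of the initial state and $r\ge0$ of the targets satisfy $s+r\ge1$. On an interval it fails whenever $s+r<1$: we give explicit problems with a short horizon whose unique global solution is singular, has quadratic growth, and has a negative Legendre--Clebsch coefficient at all times. For every horizon, and every nonconstant potential with zero derivative at the endpoints, a jump in an initial state of bounded variation is enough to violate the condition for suitable targets. Finally, examples with $s+r<2$ show that coercivity of the second variation no longer implies local optimality.
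\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine how regular the data must be for the Legendre--Clebsch condition to be necessary in the optimal control of the bilinear Schr\"odinger equation. Below that regularity we construct globally optimal singular controls that violate it.

Fix $T>0$, an open set $\Omega\subset\RR^n$ and a real potential $b\in W^{2,\infty}(\Omega)$. Let $A=-\Delta$ with Dirichlet conditions, acting in $H:=L^2(\Omega;\CC)$. The state equation is
\begin{equation}\label{state}
i\dot\Psi(t)=A\Psi(t)+u(t)\,b\,\Psi(t),\qquad \Psi(0)=\Psi_0 ,
\end{equation}
and its semigroup solution is denoted by $\Psi[u]$. Given $\alpha_1\in\RR$ and targets $\Psi_d\in C([0,T];H)$, $\Psi_{dT}\in H$, the problem is to minimize
\begin{equation}\label{cost}
F(u):=\alpha_1\int_0^T u\dd t+\half\int_0^T\|\Psi[u](t)-\Psi_d(t)\|^2\dd t
+\half\|\Psi[u](T)-\Psi_{dT}\|^2
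\end{equation}
over $\Uad:=\{u\in L^\infty(0,T);\ u_m\le u\le u_M \text{ a.e.}\}$, where $u_m<u_M$. Set $V^s:={\rm dom}\,(1+A)^{s/2}$, so that $V^1=H^1_0(\Omega;\CC)$. For $s,r\ge0$ we say that the data are of \emph{class $(s,r)$} if
\[
\Psi_0\in V^s,\qquad \Psi_d\in C([0,T];V^r),\qquad \Psi_{dT}\in V^r .
\]
A control $\uh$ with state $\Psih$ has the costate $\hat p$ defined by
\[
-\dot{\hat p}=i(A+\uh b)\hat p+\Psih-\Psi_d,\qquad \hat p(T)=\Psih(T)-\Psi_{dT},
\]
and the \emph{Legendre--Clebsch coefficient}
\begin{equation}\label{defR}
R(t):=\Re\la\Psi_d(t),b^2\Psih(t)\ra-2\Re\la\hat p(t),i|\nabla b|^2\Psih(t)\ra .
\end{equation}

Aronna, Bonnans and Kr\"oner \cite[Thm.~7.7]{ABK} studied this problem for bounded $\Omega$, $b\in W_0^{2,\infty}(\Omega)$ and data of class $(1,1)$. They also allow a source term, which we take to be zero. They obtain that $R\ge0$ on the singular arcs of a local solution, that is, on intervals where the control stays away from its bounds. This is the condition of Kelley \cite{Kelley} and Goh \cite{Goh}. Under hypotheses on the structure of the arcs, they also characterize quadratic growth, in terms of the primitive of the control variation, by coercivity of the second variation.

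No derivative of the state or costate occurs in \eqref{defR}. Hence $R$ is continuous for all data of class $(0,0)$, and for such data $F$ is smooth on $L^1(0,T)$. One might therefore expect the regularity hypothesis to be removable.

The contribution of this paper is to show that exactly half of it can be removed from the necessary condition, and that neither exponent can be lowered in the sufficient one. More precisely:
\begin{itemize}
\item[(i)] On any open set, if $s+r\ge1$, then a local solution satisfies $R\ge0$ a.e.\ where the bounds are inactive. It suffices that the product of the $L^2$ moduli of continuity of the initial state and of the targets be $o(h)$ along a sequence $h\downarrow0$ (Theorem~\ref{thm:LC}). For $\Omega=\RR^n$ and $b$ compactly supported, no regularity is needed (Theorem~\ref{thm:smoothing}).
\item[(ii)] Let $\Omega=(0,\pi)$, let $b$ be a nonconstant cosine polynomial, and let $u_m<0<u_M$. If $s+r<1$ and $T$ is small, there are explicit data of class $(s,r)$ for which $\uh=0$ is the unique global solution, quadratic growth holds, and $R$ is a negative constant (Theorem~\ref{thm:transfer}). The product of the moduli is $O(h)$, so (i) is sharp in this finer scale as well.
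\item[(iii)] Let $\Omega=(0,\pi)$ and $\alpha_1=0$, and let $b$ be nonconstant with $b'(0)=b'(\pi)=0$. Let $\Psi_0$ have bounded variation, with a jump or a nonzero boundary value, for instance $\Psi_0\equiv1$. For every $T$, every feasible control is the unique global solution for suitable targets, with $R$ equal to any prescribed continuous function outside a set of arbitrarily small measure. These data are of class $(s,s)$ for all $s<1/2$ (Theorem~\ref{thm:jump}).
\item[(iv)] With $\Omega$, $b$ and the bounds as in (ii), for every $T$ and $s+r<2$ there are data of class $(s,r)$ for which $\uh=0$ is stationary and has a coercive second variation, but is not a local solution, even in $L^\infty$ (Theorem~\ref{thm:suff}).
\end{itemize}
The potential $b(x)=\sin^4x$ is allowed in (ii)--(iv) and in \cite{ABK}. The examples extend to cylinders and to a ball in $\RR^3$. We do not know whether they exist in every bounded domain.

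The mechanism behind (ii) and (iii) is the following. After conjugation by the free evolution, the harmonic $e^{imx}$ of the potential translates the state at speed $2m$. A moving jump copies the primitive $w$ of the control variation into the profile of the state, where it remains after the variation has ended. A later observation of the state then costs a multiple of $\int w^2$. This has the same order as the term $\int Rw^2$ in the second variation, and can outweigh it.

We list some related work. For singular arcs of parabolic and wave equations see Bonnans \cite{Bonnans} and Aronna et al.\ \cite{ABKheat}. In \cite{ABKheat,ABK} the sign of $R$ is obtained from a compactness property of the Goh transformed state equation, which our examples lack. The coefficient $|\nabla b|^2$ also governs the quadratic obstructions to small-time controllability found by Coron \cite{Coron}, Beauchard and Morancey \cite{BM} and Bournissou \cite{Bournissou}. Closest to our setting, Beauchard, Marbach and Perrin \cite{BMP} handle a second variation at the ground state whose kernel is too rough for two integrations by parts; their results concern controllability. Negative control weights are known to be compatible with optimality in stochastic control, see Chen, Li and Zhou \cite{CLZ}, and our estimate \eqref{coercive} plays the part of the It\^o isometry there. We know of no earlier optimal singular arc with $R<0$ for the Schr\"odinger equation.

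Several of our tools are classical. For the kernel form of the second variation see \cite{AS}, and for tests with several needle variations see \cite{GK}. The distinction between $o(h)$ and $O(h)$ is analogous to the endpoint condition for energy conservation in \cite{CCFS}. Lemma~\ref{lem:BV} is a variant of the continuity of the Duhamel term known from the Talbot effect \cite{ET,TO}.

The remaining sections are arranged as follows. In Section~\ref{sec:problem} the cost is expanded for $L^2$ data. Necessary conditions are proved in Section~\ref{sec:nec}. Section~\ref{sec:BV} contains the estimates for states of bounded variation, and Section~\ref{sec:counter} the counterexamples. Sufficient conditions are discussed in Section~\ref{sec:suff}, and the effect of smoothing the data in Section~\ref{sec:approx}.

\section{The optimal control problem}\label{sec:problem}

\subsection{Notation}
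The product $\la\cdot,\cdot\ra$ of $H$ is linear in its first argument, and $\|\cdot\|_p$ is the $L^p$ norm in time. Multiplication by $b$ is bounded on $H$, $V^1$ and $V^2$. Given $\uh\in\Uad$, let $U(t)$ be the unitary propagator of \eqref{state}, so that $\Psih(t)=U(t)\Psi_0$. Both $U(t)$ and $U(t)^{-1}$ are strongly continuous on $V^1$ and $V^2$, and bounded there uniformly in $t$ and $\uh$.

For $u\in\Uad$ we write $v:=u-\uh$, $w(t):=\int_0^tv$ and $\delta\Psi:=\Psi[u]-\Psih$. For an interval $I=[t_0,t_1]$ we set
\[
w_I(t):=\int_{t_0}^tv,\qquad [v]_I^2:=\|w_I\|_{L^2(I)}^2+w_I(t_1)^2,\qquad [v]:=[v]_{[0,T]} .
\]
Growth and coercivity are measured in \cite{ABK} by $[v]^2$. We say that $\uh$ has \emph{global quadratic growth} if, for some $c>0$,
\begin{equation}\label{growth}
F(u)\ge F(\uh)+c\,[u-\uh]^2\quad\text{for all }u\in\Uad .
\end{equation}
A \emph{weak local solution} is a local minimizer of $F$ on $\Uad$ for the $L^\infty$ norm. The \emph{inactive set} of $\uh$ is $\Sigma:=\{t;\ u_m<\uh(t)<u_M\}$.

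\subsection{Expansion of the cost}
Set $P(t):=(1+T-t)\Psih(t)-\hat p(t)$. Then $\dot P=-i(A+\uh b)P-\Psi_d$ and $P(T)=\Psi_{dT}$, that is,
\begin{equation}\label{defP}
P(t)=U(t)\Big(U(T)^{-1}\Psi_{dT}+\int_t^TU(\sigma)^{-1}\Psi_d(\sigma)\dd\sigma\Big).
\end{equation}
In particular $P$ does not depend on $\Psi_0$. Since $\la\Psih,|\nabla b|^2\Psih\ra$ is real,
\begin{equation}\label{RP}
R=\Re\la\Psi_d,b^2\Psih\ra+2\Re\la P,i|\nabla b|^2\Psih\ra .
\end{equation}
Define the switching function $\Lambda:=\alpha_1+\Re\la P,ib\Psih\ra$, the continuous curves
\[
X(t):=U(t)^{-1}b\Psih(t),\qquad Y(t):=U(t)^{-1}bP(t),
\]
and the second variation
\[
\Q(v):=2\int_0^T\!\!\int_0^tv(t)v(\sigma)\,\Re\la Y(t),X(\sigma)\ra\dd\sigma\dd t .
\]

\begin{lemma}\label{lem:exp}
For data of class $(0,0)$ we have
\begin{align}
F(u)-F(\uh)&=\alpha_1\int_0^Tv\dd t-\Re\int_0^T\la\Psi_d,\delta\Psi\ra\dd t-\Re\la\Psi_{dT},\delta\Psi(T)\ra\label{linear}\\
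&=\int_0^T\Lambda v\dd t+\half\Q(v)+O(\|v\|_1^3).\label{taylor}
\end{align}
\end{lemma}

\begin{proof}
The first equality holds because the norm of the state is conserved. Next,
\[
\frac{\rm d}{{\rm d}t}\la P,\delta\Psi\ra=-\la\Psi_d,\delta\Psi\ra-v\la P,ib\Psi[u]\ra ,
\]
so that \eqref{linear} equals $\int_0^Tv\,(\Lambda+\Re\la P,ib\,\delta\Psi\ra)\dd t$. By Duhamel's formula,
$\delta\Psi(t)=-iU(t)\int_0^tvX\dd\sigma+O(\|v\|_1^2)$, and \eqref{taylor} follows.
\end{proof}

\subsection{Commutators}
The operator $M:=i[A,b]=-i(2\nabla b\cdot\nabla+\Delta b)$ is bounded from $V^1$ to $H$. It is symmetric on $V^1$, and $bM-Mb=2i|\nabla b|^2$.

\begin{lemma}\label{lem:comm}
For data of class $(1,1)$, the curves $X$ and $Y$ belong to $C^1([0,T];H)$, and
\[
\dot X=U^{-1}M\Psih,\qquad \dot Y=U^{-1}(MP-b\Psi_d),\qquad
R=\Re\big(\la Y,\dot X\ra-\la\dot Y,X\ra\big).
\]
\end{lemma}

\begin{proof}
For data of class $(2,2)$ the first two formulas follow by differentiation, the terms containing $\uh$ cancelling. Their integrated forms extend to class $(1,1)$ by density. They give
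$\la Y,\dot X\ra-\la\dot Y,X\ra=\la P,(bM-Mb)\Psih\ra+\la\Psi_d,b^2\Psih\ra$, and we conclude with \eqref{RP}.
\end{proof}

\subsection{Conjugation by the free evolution}
Set $B(t):=e^{itA}be^{-itA}$ and $\Phi[u](t):=e^{itA}\Psi[u](t)$. Then $i\dot\Phi=uB(t)\Phi$, and we denote the unitary propagator of this equation by $W_u(t)$. With $\Phih:=\Phi[\uh]$, the difference $y:=\Phi[u]-\Phih$ satisfies $\|y\|=\|\delta\Psi\|$ and
\begin{equation}\label{eqy}
i\dot y=uB(t)y+vB(t)\Phih,\qquad y(0)=0 .
\end{equation}
For $\chi\in V^1$, the curve $B(t)\chi$ is of class $C^1$ in $H$, with $\dot B(t)\chi=e^{itA}Me^{-itA}\chi$.

\begin{lemma}\label{lem:growth}
If $b\Psih(t)\ne0$ in $H$ for all $t\in[0,T]$, there exists $C$ such that
\[
[v]^2\le C\Big(\int_0^T\|\delta\Psi\|^2\dd t+\|\delta\Psi(T)\|^2\Big)\quad\text{for all }u\in\Uad .
\]
\end{lemma}

\begin{proof}
By compactness there are finitely many $\chi_j\in V^1$ such that the functions $a_j(t):=\la\Phih(t),B(t)\chi_j\ra$ satisfy $\max_j|a_j(t)|\ge1$ on $[0,T]$. They are Lipschitz, and \eqref{eqy} gives
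\[
i\la y(t),\chi_j\ra=w(t)a_j(t)-\int_0^tw\dot a_j\dd\sigma+\int_0^tu\la By,\chi_j\ra\dd\sigma .
\]
Thus $|w(t)|\le C\|y(t)\|+C\int_0^t(|w|+\|y\|)\dd\sigma$. By Gronwall's lemma, $|w(t)|\le C\|y(t)\|+C\int_0^T\|y\|\dd\sigma$, which implies the claim.
\end{proof}

\section{Second order necessary optimality conditions}\label{sec:nec}

\subsection{Technical results}
For $0\le t<t+h\le T$ let
\begin{align*}
D(t,h)&:=\Re\la Y(t+h),X(t+h)-X(t)\ra-\Re\la Y(t+h)-Y(t),X(t)\ra,\\
E(t,h)&:=D(t,h)-\int_t^{t+h}R(\sigma)\dd\sigma,
\end{align*}
and put $E(t,h):=0$ for $t>T-h$. For fixed $\uh$, these are continuous real bilinear functions of the initial state and of the pair of targets.

\begin{lemma}\label{lem:needle}
Let $\uh$ be a weak local solution and let $\Sigma'\subset\Sigma$ be measurable. Then
\[
\int_{\Sigma'}R\dd t\ge-\liminf_{h\downarrow0}\frac1h\int_{\Sigma'}|E(t,h)|\dd t .
\]
\end{lemma}

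\begin{proof}
Let $v$ be bounded and vanish outside $\{u_m+\eps\le\uh\le u_M-\eps\}$ for some $\eps>0$. Then $\uh\pm\lambda v$ is feasible for small $\lambda$, so $\Q(v)\ge0$ by \eqref{taylor}. By density, $\Q(v)\ge0$ for all $v\in L^1(0,T)$ vanishing outside $\Sigma$.

Let $t$ and $t+h$ be density points of $\Sigma$. Take for $v$ the difference of the indicator functions of $\Sigma\cap(t-\lambda,t+\lambda)$ and $\Sigma\cap(t+h-\lambda,t+h+\lambda)$, each normalized in $L^1$. Since $X$ and $Y$ are continuous, $\Q(v)\to D(t,h)$ as $\lambda\downarrow0$. Hence $D(t,h)\ge0$ for a.a.\ $t\in\Sigma'_h:=\Sigma'\cap(\Sigma-h)$, and
\[
\int_{\Sigma'_h}\frac1h\int_t^{t+h}R\dd\sigma\dd t\ge-\frac1h\int_{\Sigma'}|E(t,h)|\dd t .
\]
As $h\downarrow0$ we have $|\Sigma'\setminus\Sigma_h'|\to0$, so the left side tends to $\int_{\Sigma'}R\dd t$.
\end{proof}

Write $\Theta_r:=\|\Psi_{dT}\|_{V^r}+\max_t\|\Psi_d(t)\|_{V^r}$.

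\begin{lemma}\label{lem:E}
There exists $C$, independent of $\uh$, of the initial state and of the targets, such that
\[
|E(t,h)|\le Ch^{s+r}\|\Psi_0\|_{V^s}\Theta_r\quad\text{for }s,r\in\{0,1\}.
\]
\end{lemma}

\begin{proof}
The case $s=r=0$ is clear. In the other cases we may assume, by density, that the data are of class $(1,1)$. By Lemma~\ref{lem:comm},
\begin{equation}\label{Dint}
\begin{split}
D(t,h)=\Re\int_t^{t+h}\Big(&\big\la U(\sigma)U(t+h)^{-1}bP(t+h),M\Psih(\sigma)\big\ra\\
&-\big\la MP(\sigma)-b\Psi_d(\sigma),U(\sigma)U(t)^{-1}b\Psih(t)\big\ra\Big)\dd\sigma .
\end{split}
\end{equation}
In each product the symmetric operator $M$ can be placed on either factor. This gives the two cases with $s+r=1$. Lemma~\ref{lem:comm} also gives
\[
E(t,h)=\Re\int_t^{t+h}\Big(\la Y(t+h)-Y(\sigma),\dot X(\sigma)\ra+\la\dot Y(\sigma),X(\sigma)-X(t)\ra\Big)\dd\sigma .
\]
Hence $|E(t,h)|\le h^2\max\|\dot X\|\max\|\dot Y\|$, which is the case $s=r=1$.
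\end{proof}

\subsection{The Legendre--Clebsch condition}
We measure the regularity of $g\in H$ by the modulus
\[
\omega(h,g):=\big\|\min\big(1,h(1+A)^{1/2}\big)g\big\|,
\]
which is invariant under $e^{itA}$. Set
\[
\omega_0(h):=\omega(h,\Psi_0),\qquad \omega_d(h):=\omega(h,\Psi_{dT})+\max_t\omega(h,\Psi_d(t)),
\]
and
\[
\kappa:=\liminf_{h\downarrow0}\frac{\omega_0(h)\,\omega_d(h)}{h}\in[0,\infty].
\]

\begin{theorem}\label{thm:LC}
Let $\Omega$ be any open set and $b\in W^{2,\infty}(\Omega)$. There exists $C$, independent of the initial state and of the targets, such that every weak local solution satisfies
\[
R(t)\ge-C\kappa\quad\text{for a.a.\ }t\in\Sigma .
\]
If the data are of class $(s,r)$ with $s+r\ge1$, then $\kappa=0$, and so $R\ge0$ a.e.\ on $\Sigma$.
\end{theorem}

\begin{proof}
Let $\Pi$ be the spectral projector on $\{h(1+A)^{1/2}\le1\}$. Both $\|g-\Pi g\|$ and $h\|\Pi g\|_{V^1}$ are at most $\omega(h,g)$. Split the initial state and the targets by means of $\Pi$, and apply Lemma~\ref{lem:E} to the four resulting terms. We get $|E(t,h)|\le C\omega_0(h)\omega_d(h)$. By Lemma~\ref{lem:needle}, $\int_{\Sigma'}R\dd t\ge-C\kappa|\Sigma'|$ for every measurable $\Sigma'\subset\Sigma$, which proves the first claim.

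For the second we may lower the exponents so that $s+r=1$. We have $h^{-s}\omega(h,g)\le\|g\|_{V^s}$. If $s<1$, the left side tends to $0$ by dominated convergence, and therefore uniformly on compact subsets of $V^s$. The same holds for $r$. One of the two exponents is smaller than $1$, so $\kappa=0$.
\end{proof}

In particular, if $\Psi_0\in H^1_0$, the targets need no regularity beyond $L^2$.

\subsection{Domains with local smoothing}
Consider the hypothesis that, for each $\chi\in C_c^\infty(\RR^n)$,
\begin{equation}\label{kato}
\int_0^T\|\chi e^{-itA}g\|_{V^{1/2}}^2\dd t\le C_\chi\|g\|^2\quad\text{for all }g\in H .
\end{equation}
It holds for $\Omega=\RR^n$ \cite{CS}, and in the exterior of a smooth compact nontrapping obstacle when $n\ge2$ \cite{BGT}. It supplies the half derivative required by Theorem~\ref{thm:LC}.

\begin{theorem}\label{thm:smoothing}
Let \eqref{kato} hold and let $b\in W^{2,\infty}(\Omega)$ have bounded support. Then, for all data of class $(0,0)$, every weak local solution satisfies $R\ge0$ a.e.\ on $\Sigma$.
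\end{theorem}

\begin{proof}
Take $\chi=1$ near the support of $b$, so that $b=b\chi$ and $M=M\chi$. Duhamel's formula, Minkowski's inequality and \eqref{kato} give
\[
\|\chi\Psih\|_{L^2(0,T;V^{1/2})}\le C\|\Psi_0\|,\qquad \|\chi P\|_{L^2(0,T;V^{1/2})}\le C\Theta_0 .
\]
By interpolation, $b$ and $U(t)^{\pm1}$ are uniformly bounded on $V^{1/2}$, and $|\la f,Mg\ra|\le C\|f\|_{V^{1/2}}\|g\|_{V^{1/2}}$. Using this in \eqref{Dint}, together with the Cauchy--Schwarz inequality in $t$, we obtain
\[
\frac1h\int_0^T|E(t,h)|\dd t\le C\|\Psi_0\|\Theta_0
\]
with $C$ independent of $h$. This holds for data of class $(1,1)$, and by density for all data. For class $(1,1)$ the left side tends to $0$ by Lemma~\ref{lem:E}. By the uniform bound it does so for all data, and Lemma~\ref{lem:needle} applies.
\end{proof}

\section{States of bounded variation}\label{sec:BV}

From now on we assume that
\begin{equation}\label{hyp1d}
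\Omega=(0,\pi),\qquad b\in W^{2,\infty}(0,\pi)\text{ is real and not constant},\qquad b'(0)=b'(\pi)=0 .
\end{equation}
We identify $H$ with the odd functions on $\TT:=\RR/2\pi\ZZ$, and use the norm $\|g\|^2=\half\int_\TT|g|^2$ on all of $L^2(\TT)$. The eigenfunctions of $A$ are $\varphi_j:=\sqrt{2/\pi}\sin jx$. The even extension of $b$ lies in $W^{2,\infty}(\TT)$, so
\[
b(x)=\sum_{m\in\ZZ}\beta_me^{imx},\qquad\beta_m=\beta_{-m}\in\RR,\qquad\sum_m(1+|m|)|\beta_m|<\infty .
\]
Let $BV$ be the set of $g\in H$ whose derivative is a measure on $\TT$, with $\|g\|_{BV}:=\|g\|_{L^\infty}+|g'|(\TT)$. The \emph{jumps} of $g$ are the atoms of $g'$. Thus a nonzero boundary value counts as a jump.

By Parseval's identity, $\omega(h,g)^2\le Ch^{-1}\int_0^h\|g(\cdot+\lambda)-g\|^2\dd\lambda$. The integrand is at most $\lambda\,|g'|(\TT)\,\|g(\cdot+\lambda)-g\|_{L^\infty}$. Hence, for $g\in BV$,
\begin{equation}\label{modBV}
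\omega(h,g)\le C\|g\|_{BV}\sqrt h,\qquad\text{and}\qquad\omega(h,g)=o(\sqrt h)\ \text{ if $g$ has no jump.}
\end{equation}

\subsection{Persistence of jumps}
Checking on the functions $e^{ijx}$ we find that
\begin{equation}\label{transport}
(B(t)g)(x)=\sum_{m\in\ZZ}\beta_m\,e^{im^2t+imx}\,g(x+2mt).
\end{equation}

\begin{lemma}\label{lem:BV}
Let $\Psi_0\in BV$ and $\uh\in\Uad$. Then $\Phih$ and its time derivative are bounded in $BV$ on $[0,T]$, and $\Phih(t)$ has its jumps at the same points as $\Psi_0$.
\end{lemma}

\begin{proof}
By \eqref{transport}, $\|B(t)g\|_{BV}\le C\|g\|_{BV}$. The $BV$ norm is convex and lower semicontinuous on $H$, so the norm of an integral is at most the integral of the norm. Picard iteration in $i\dot\Phi=\uh B\Phi$ gives the bounds.

The function $\tilde\Phi(t):=\exp(i\beta_0\int_0^t\uh)\,\Phih(t)$ satisfies
\[
\tilde\Phi(t,x)-\Psi_0(x)=-i\sum_{m\ne0}\beta_me^{imx}\int_0^t\uh(\sigma)e^{im^2\sigma}\tilde\Phi(\sigma,x+2m\sigma)\dd\sigma ,
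\]
and the series converges in $L^\infty(\TT)$. Being Lipschitz from $[0,T]$ to $L^\infty(\TT)$, $\tilde\Phi$ is a uniform limit of step functions of time. For a step function, each integral is a finite sum of convolutions of an $L^1$ function with an $L^\infty$ function, and so is continuous in $x$. Therefore $\tilde\Phi(t)-\Psi_0$ is continuous on $\TT$.
\end{proof}

\subsection{Estimates for the linearized equation}
For $g\in H$, the curve $B(t)g$ is of class $C^1$ in $H^{-1}(\TT)$. For $w\in L^2(\RR)$ with compact support, define in that space
\[
S(w,g):=\int w(t)\dot B(t)g\dd t .
\]
If $w$ is a primitive of $v$, then
\begin{equation}\label{ibp}
\int_\sigma^tv(t')B(t')g\dd t'=w(t)B(t)g-w(\sigma)B(\sigma)g-S(w\one_{[\sigma,t]},g).
\end{equation}

Let $w$ be supported in an interval $I$ with $|I|\le1$. For $m\ne0$, let $k_m$ be the density of the image of the measure $w(t)e^{im^2t}\dd t$ under the map $t\mapsto-2mt\in\TT$. It is supported in $-2mI$. Each point of $\TT$ has at most $|m|$ preimages in $I$, so by the Cauchy--Schwarz inequality and a change of variables,
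\begin{equation}\label{km}
\|k_m\|\le\half\|w\|_2,\qquad\text{and}\qquad\|k_m\|=\frac{\|w\|_2}{2\sqrt{|m|}}\ \text{ if }|m|\,|I|<\pi .
\end{equation}
By Minkowski's inequality, for any measure $\mu$ on $\TT$ and any closed set $J\subset\TT$,
\begin{equation}\label{local}
\|\one_J\,(k_m*\mu)\|\le\half\,|\mu|(J+2mI)\,\|w\|_2 .
\end{equation}

\begin{lemma}\label{lem:upper}
For $g\in BV$ and $w$ as above we have, in $L^2(\TT)$,
\begin{equation}\label{Sformula}
S(w,g)=\sum_{m\ne0}2m\beta_m\,e^{imx}\,(k_m*g')+O(\|w\|_1\|g\|).
\end{equation}
In particular $\|S(w,g)\|\le C\|g\|_{BV}\|w\|_2$.
\end{lemma}

\begin{proof}
We have $\dot B(t)=e^{itA}(-2ib'\partial_x-ib'')e^{-itA}$. The term with $b''$ gives the remainder. The Fourier series of $b'$ converges in the algebra $H^1(\TT)$, hence as a multiplier on $H^{-1}(\TT)$. As in \eqref{transport}, the other term applied to $g$ is
$\sum_m2m\beta_me^{im^2t+imx}g'(\cdot+2mt)$. Integration against $w$ gives \eqref{Sformula}. By \eqref{local} with $J=\TT$, the series converges absolutely in $L^2(\TT)$ and satisfies the stated bound.
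\end{proof}

\begin{definition}
We say that $g\in BV$ is \emph{coercive at $t_*$} if there exist $c,\tau>0$ such that
\begin{equation}\label{coercive}
\Big\|\int_Iv(t)B(t)g\dd t\Big\|\ge c\,[v]_I
\end{equation}
for all closed intervals $I\subset I_\tau:=[t_*-\tau,t_*+\tau]$ and all $v\in L^\infty(I)$.
\end{definition}

\begin{proposition}\label{prop:lower}
In each of the following cases $B(t_*)g\ne0$, and $g$ is coercive at $t_*$.
\begin{itemize}
\item[(i)] $g\in BV$ has a jump at $a$, and no jump at $a+2kt_*$ for any integer $k\ne0$.
\item[(ii)] $b$ is a cosine polynomial of degree $d$, $t_*=0$, and $g$ is the sum of a sine polynomial and of $\sum_{k\ge1}k^{-1}\varphi_{Lk}$, where $L>2d$ is an integer.
\end{itemize}
\end{proposition}

\begin{proof}
We first show that $B(t_*)g\ne0$ and that, for small $\tau$,
\begin{equation}\label{Slower}
\|S(w,g)\|\ge c\|w\|_2\quad\text{for all $w$ supported in }I_\tau .
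\end{equation}

(i) Choose $m_0\ge1$ with $\beta_{m_0}\ne0$. For $t=t_*$, the term $m=m_0$ of the uniformly convergent series \eqref{transport} has a jump at $x=a-2m_0t_*$, and no other term has one there. So $B(t_*)g\ne0$.

Let $\lambda:=g'(\{a\})\ne0$. Put $\mu_{m_0}:=g'-\lambda\delta_a$, and $\mu_m:=g'$ for $m\ne m_0$. The function $k_{m_0}*\delta_a$ is supported in $J:=a-2m_0I_\tau$. By \eqref{km}--\eqref{Sformula}, for small $\tau$,
\[
\|\one_JS(w,g)\|\ge\Big(\sqrt{m_0}\,|\beta_{m_0}\lambda|-\sum_{m\ne0}|m\beta_m|\,|\mu_m|(J+2mI_\tau)-C\sqrt\tau\Big)\|w\|_2 .
\]
As $\tau\downarrow0$, the set $J+2mI_\tau$ decreases to the point $a+2(m-m_0)t_*$, which is not an atom of $\mu_m$. By dominated convergence the sum tends to $0$, and \eqref{Slower} follows.

(ii) Here $B(0)g=bg\ne0$, since $b$ has finitely many zeros. The series in the definition of $g$ is a sawtooth function. So $g'$ is the sum of $\nu:=\sqrt{2\pi}\sum_{l=0}^{L-1}\delta_{2\pi l/L}$ and of a bounded function. The latter contributes $O(\|w\|_1)=O(\sqrt\tau\|w\|_2)$ to \eqref{Sformula}. The function $e^{imx}(k_m*\nu)$ has its frequencies in $m+L\ZZ$, so for $0<|m|\le d$ these functions are mutually orthogonal. For small $\tau$ the $L$ translates of $k_d$ have disjoint supports, whence $\|k_d*\nu\|\ge\|k_d\|$. With \eqref{km} this proves \eqref{Slower}.

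In both cases, let $I=[t_0,t_1]\subset I_\tau$, let $w:=w_I\one_I$, and let $Z$ be the integral in \eqref{coercive}. By \eqref{ibp}, $Z=w(t_1)B(t_1)g-S(w,g)$. Choose $\chi\in V^1$ with $\la B(t_*)g,\chi\ra=2$. For small $\tau$ we have $|\la B(t_1)g,\chi\ra|\ge1$, while
\[
|\la S(w,g),\chi\ra|=\Big|\int w\la g,\dot B\chi\ra\dd t\Big|\le C\sqrt\tau\|w\|_2 .
\]
Therefore $|w(t_1)|\le C\|Z\|+C\sqrt\tau\|w\|_2$. By \eqref{Slower}, $c\|w\|_2\le\|Z\|+C|w(t_1)|$. For small $\tau$ these two inequalities give \eqref{coercive}.
\end{proof}

\subsection{Estimates for the state equation}
The next result says that, near a time of coercivity, a trajectory cannot leave the reference trajectory and then return to it. The control variation is not assumed to be small.

\begin{proposition}\label{prop:return}
Let $g$ be a Lipschitz map from an interval $I_0$ to $H$, with $g$ and $\dot g$ bounded in $BV$. Assume that $g(t_*)$ is coercive at $t_*\in I_0$, and let $C_0>0$. There exist $\tau,C>0$ with the following property. If $I=[t_0,t_1]\subset I_0\cap I_\tau$, $v\in L^\infty(I)$, and $y:I\to H$ is Lipschitz with
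\[
\|i\dot y-vB(t)g(t)\|\le C_0\|y\|\quad\text{a.e.\ on }I,
\]
then
\begin{gather}
\|y(t)+iw_I(t)B(t)g(t)\|\le C\big(\|y(t_0)\|+\|w_I\|_{L^2(I)}\big)\quad\text{for }t\in I,\label{goh}\\
[v]_I+\|y\|_{L^2(I;H)}\le C\big(\|y(t_0)\|+\|y(t_1)\|\big).\label{return}
\end{gather}
\end{proposition}

\begin{proof}
Write $w=w_I$. The constants below do not depend on $\tau\le1/2$. By Fubini's theorem, $\zeta(t):=\int_{t_0}^tvBg\dd t'$ satisfies
\[
\zeta(t)=\int_{t_0}^tv(t')B(t')g(t_0)\dd t'+\int_{t_0}^t\int_\sigma^tv(t')B(t')\dot g(\sigma)\dd t'\dd\sigma .
\]
Apply \eqref{ibp} and Lemma~\ref{lem:upper} to the integrals in $t'$. This gives
\begin{equation}\label{zeta1}
\|\zeta(t)-w(t)B(t)g(t)\|\le C\|w\|_2 .
\end{equation}
It also shows that for $t=t_1$ the double integral has norm at most $C\sqrt\tau[v]_I$. Since $\|g(t_0)-g(t_*)\|_{BV}\le C\tau$, replacing $g(t_0)$ by $g(t_*)$ in the first integral changes it by at most $C\tau[v]_I$ when $t=t_1$. So, by \eqref{coercive}, for small $\tau$,
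\begin{equation}\label{zeta2}
\|\zeta(t_1)\|\ge(c-C\sqrt\tau)[v]_I .
\end{equation}
By hypothesis, $\|y(t)-y(t_0)+i\zeta(t)\|\le C_0\int_{t_0}^t\|y\|\dd\sigma$. Gronwall's lemma and \eqref{zeta1} give $\int_I\|y\|\dd t\le C\sqrt\tau(\|y(t_0)\|+\|w\|_2)$. Hence
\begin{equation}\label{zeta3}
\|y(t)+i\zeta(t)\|\le C\|y(t_0)\|+C\sqrt\tau\|w\|_2 .
\end{equation}
Now \eqref{zeta1} and \eqref{zeta3} imply \eqref{goh}. For small $\tau$, \eqref{zeta2} and \eqref{zeta3} imply the bound on $[v]_I$ in \eqref{return}. The bound on $y$ then follows from \eqref{goh}.
\end{proof}

\section{Counterexamples to the Legendre--Clebsch condition}\label{sec:counter}

\subsection{Initial states with a jump}

\begin{theorem}\label{thm:jump}
Let \eqref{hyp1d} hold, let $\alpha_1=0$, and let $\Psi_0\in BV$ have at least one jump. Let $T>0$, $\uh\in\Uad$, $\rho\in C([0,T];\RR)$ and $\eps>0$ be arbitrary. There exists $\gamma\in C([0,T];\RR)$ such that, for the targets
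\[
\Psi_d(t):=\gamma(t)\Psih(t),\qquad\Psi_{dT}:=\Psih(T),
\]
the following hold.
\begin{itemize}
\item[(i)] $\uh$ is the unique global solution, and $\Lambda\equiv0$.
\item[(ii)] $R=\rho$ on a finite union of intervals of total length at least $T-\eps$.
\item[(iii)] $\omega_0(h)+\omega_d(h)=O(\sqrt h)$, and the data are of class $(s,s)$ for all $s<1/2$.
\item[(iv)] If $b\Psih(t)\ne0$ for all $t$, in particular if $b\ne0$ a.e., then \eqref{growth} holds.
\end{itemize}
\end{theorem}

\begin{proof}
Conservation of the norm gives $-\Re\la\Psih,\delta\Psi\ra=\half\|\delta\Psi\|^2$. So, for any $\gamma$, by \eqref{linear},
\begin{equation}\label{gamma}
F(u)-F(\uh)=\half\int_0^T\gamma\|y\|^2\dd t+\half\|y(T)\|^2 ,
\end{equation}
where $y$ solves \eqref{eqy}. By \eqref{defP}, $P(t)=(1+\int_t^T\gamma)\Psih(t)$. Hence $\Lambda\equiv0$ and $R=\gamma\|b\Psih\|^2$.

Fix a jump $a$ of $\Psi_0$. Call $t_*\in(0,T)$ good if none of the points $a+2kt_*$, $k\in\ZZ\setminus\{0\}$, is a jump of $\Psi_0$. All but countably many times are good. At a good time, Lemma~\ref{lem:BV} and Proposition~\ref{prop:lower}(i) show that $b\Psih(t_*)\ne0$, and that Proposition~\ref{prop:return} applies to \eqref{eqy} with $g=\Phih$, uniformly in $u\in\Uad$.

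By Vitali's covering theorem there are disjoint closed intervals $J_1,\dots,J_N\subset(0,T)$, of total length at least $T-\eps/2$, such that $b\Psih$ does not vanish on them and \eqref{return} holds on all their subintervals. Let $J_k^\lambda$ denote $J_k$ shortened by $\lambda$ at both ends, and put $J^\lambda:=\bigcup_kJ_k^\lambda$. Fix $\lambda_0>0$ with $4\lambda_0<\min_k|J_k|$ and $4N\lambda_0\le\eps/2$. Apply \eqref{return} to $J_k^\lambda$, square, average over $\lambda\in(0,\lambda_0)$, and sum over $k$. We obtain a constant $C_1$ such that
\begin{equation}\label{collar}
\int_{J^{\lambda_0}}\|y\|^2\dd t\le C_1\int_{[0,T]\setminus J^{\lambda_0}}\|y\|^2\dd t\quad\text{for all }u\in\Uad .
\end{equation}

On $J^{2\lambda_0}$ define $\gamma:=\rho/\|b\Psih\|^2$, which gives (ii). Let $\Gamma:=1+\max_{J^{2\lambda_0}}|\gamma|$. Put $\gamma:=1+C_1\Gamma$ outside $J^{\lambda_0}$, and interpolate linearly on the remaining intervals. Then $\gamma\ge1-\Gamma$ everywhere. By \eqref{gamma} and \eqref{collar},
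\[
F(u)-F(\uh)\ge\half\int_0^T\|y\|^2\dd t+\half\|y(T)\|^2 .
\]
Thus $\uh$ is a global solution. For any other one, $y\equiv0$, so that $vB\Phih=0$ a.e. Since $B(t)\Phih(t)\ne0$ at good times, $v=0$. This proves (i), and (iv) follows from Lemma~\ref{lem:growth}.

The bound in (iii) follows from \eqref{modBV} and Lemma~\ref{lem:BV}. By dyadic summation it implies that the data are bounded in $V^s$ for each $s<1/2$. Continuity of $\Psi_d$ in these spaces follows by interpolation with $H$.
\end{proof}

\begin{corollary}
Let \eqref{hyp1d} hold, $\alpha_1=0$, and $\Psi_0\in BV$. The following are equivalent.
\begin{itemize}
\item[(i)] For all targets with $\omega_d(h)=O(\sqrt h)$, every weak local solution satisfies $R\ge0$ a.e.\ on $\Sigma$.
\item[(ii)] $\Psi_0$ is continuous on $[0,\pi]$ and vanishes at both endpoints.
\end{itemize}
\end{corollary}

\begin{proof}
Under (ii), $\kappa=0$ by \eqref{modBV}, and Theorem~\ref{thm:LC} applies. Otherwise use Theorem~\ref{thm:jump} with $\uh=\half(u_m+u_M)$, $\rho=-1$ and $\eps<T$.
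\end{proof}

\begin{remark}
For $\uh=0$, the Goh transformed state of \cite{ABK} is $\xi(t)=ie^{-itA}S(w\one_{[0,t]},\Psi_0)$. By Lemma~\ref{lem:upper}, the map $w\mapsto\xi$ is still bounded from $L^2(0,T)$ to $L^2(0,T;H)$. If $\Psi_0$ has a jump, \eqref{Slower} shows that it is not compact. Compactness of this map is the property from which $R\ge0$ is deduced in \cite[Lemma~6.3]{ABK}.
\end{remark}

\subsection{A state transfer problem}
We now take $\Psi_d=0$, so that the running cost is constant, and obtain $R<0$ on the whole horizon. In the rest of the paper we assume that
\begin{equation}\label{hyppoly}
\Omega=(0,\pi),\quad b\text{ is a real cosine polynomial of degree }d\ge1,\quad u_m<0<u_M,\quad\alpha_1=0 ,
\end{equation}
and we take $\uh=0$. Thus $v=u$, $\Phih\equiv\Psi_0$ and $y=\Phi[u]-\Psi_0$. For an even function $q=\sum q_me^{imx}$,
\begin{equation}\label{matrix}
\la q\varphi_j,\varphi_l\ra=q_{j-l}-q_{j+l}.
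\end{equation}
So $b$ and $B(t)$ couple only indices at distance at most $d$, while $b^2$ and $(b')^2$ couple only indices at distance at most $2d$.

\begin{lemma}\label{lem:poly}
Let $\Psi_0\in H$ and let $\chi$ be a sine polynomial. There exists $C$, which depends on $T$ only through an upper bound for it, such that for $u\in\Uad$ and $t\in[0,T]$,
\[
\Big|\la y(t),\chi\ra+i\int_0^tu\la B\Psi_0,\chi\ra\dd\sigma\Big|\le C\,[u]_{[0,t]}^2 .
\]
\end{lemma}

\begin{proof}
For $\phi\in V^1$, the function $\la\Phi[u],B\phi\ra$ and its derivative are bounded by $C\|\phi\|_{V^1}$. Integrating by parts in $\la y(t),\phi\ra=-i\int_0^tu\la\Phi[u],B\phi\ra\dd\sigma$, we get
\begin{equation}\label{weak}
|\la y(t),\phi\ra|\le C\|\phi\|_{V^1}[u]_{[0,t]} .
\end{equation}
The quantity to be estimated is $|\int_0^tua_1\dd\sigma|$, where $a_1:=\la y,B\chi\ra$. We have $\dot a_1=\la y,\dot B\chi\ra+ua_2$, where $a_2:=-i\la\Phi[u],B^2\chi\ra$ is bounded in $W^{1,\infty}(0,T)$ uniformly in $u$. Two integrations by parts give
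\[
\int_0^tua_1\dd\sigma=w(t)a_1(t)-\half w(t)^2a_2(t)-\int_0^tw\la y,\dot B\chi\ra\dd\sigma+\half\int_0^tw^2\dot a_2\dd\sigma .
\]
Since $B\chi$ and $\dot B\chi$ are bounded in $V^1$, the result follows from \eqref{weak}.
\end{proof}

\begin{theorem}\label{thm:transfer}
Let \eqref{hyppoly} hold and let $\theta\in(0,1)$. There exist $T_0,\eps_0>0$ such that the following holds for $0<T\le T_0$ and $|\eps|\le\eps_0$. For $\Psi_d=0$ and
\begin{align*}
\Psi_0&=\varphi_d+\varphi_{4d}+\sum_{k\ge1}k^{-\frac12-\theta}\varphi_{8dk},\\
\Psi_{dT}&=e^{-iTA}\Big((1-i\eps)\varphi_d+(1+i\eps)\varphi_{4d}+\sum_{k\ge1}k^{-\frac32+\theta}\varphi_{8dk}\Big),
\end{align*}
the control $\uh=0$ has global quadratic growth, and so is the unique global solution, and
\[
R(t)=-2\eps\,d^2\beta_d^2\quad\text{for all }t\in[0,T].
\]
Moreover $\omega_0(h)=O(h^\theta)$ and $\omega_d(h)=O(h^{1-\theta})$, and the data are of class $(s,r)$ for all $s<\theta$ and $r<1-\theta$.
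\end{theorem}

\begin{proof}
The last assertions are read off the Fourier coefficients. Define a diagonal operator $G$ by $G\varphi_j:=\varphi_j$ for $j\le4d$, and
\[
G\varphi_j:=k^{\theta-\frac12}\varphi_j\quad\text{for }8dk-4d<j\le8dk+4d,\quad k\ge1 .
\]
Set
\[
g:=G\Psi_0=\varphi_d+\varphi_{4d}+\sum_{k\ge1}k^{-1}\varphi_{8dk},\qquad\chi:=i(\varphi_{4d}-\varphi_d).
\]
Then $P(t)=e^{-itA}(Gg+\eps\chi)$.

(a) \emph{Computation of $R$.} The indices occurring in $\Psi_0$ are at mutual distance at least $3d$, so only diagonal terms appear in \eqref{RP}. Those coming from $Gg$ are imaginary. The coefficient of $e^{2idx}$ in $(b')^2$ is $-d^2\beta_d^2$. By \eqref{matrix},
\[
R=2\eps\big(\la(b')^2\varphi_{4d},\varphi_{4d}\ra-\la(b')^2\varphi_d,\varphi_d\ra\big)=-2\eps\,d^2\beta_d^2 .
\]
Since $\la b\varphi_d,\varphi_d\ra=\la b\varphi_{4d},\varphi_{4d}\ra=\beta_0$, we also have $\la B(t)\Psi_0,\chi\ra=0$ for all $t$. So Lemma~\ref{lem:poly} gives, for $T\le1$,
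\begin{equation}\label{chi}
|\la y(T),\chi\ra|\le C[u]^2 .
\end{equation}
Here and below the constants do not depend on $T$ or $\eps$.

(b) \emph{The weighted state.} Eigenvalues of $G$ with indices at distance at most $d$ have a ratio of at most $\sqrt2$. Hence $B_G(t):=GB(t)G^{-1}$ is bounded on $H$, uniformly in $t$. One of $G$ and $G^{-1}$ is bounded and intertwines $B$ with $B_G$. So $G\Phi[u]$ is the solution in $H$ of $i\dot\Phi=uB_G\Phi$ with initial value $g$. The eigenvalue of $G$ is constant within distance $2d$ of each index occurring in $g$. Consequently $K(t):=B_G(t)-B(t)$ satisfies
\begin{equation}\label{K}
K(t)g=K(t)^*g=K(t)B(t)g=0 .
\end{equation}
Thus $\eta:=Gy$ solves $i\dot\eta=uB_G\eta+uBg$ with $\eta(0)=0$. We apply Propositions~\ref{prop:lower}(ii) and~\ref{prop:return}, with $t_*=0$, $I_0=[0,1]$ and $g$ constant in time. For small $T$ they give
\begin{equation}\label{eta}
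\|\eta(T)\|\ge c[u],\qquad\|\eta(t)+iw(t)B(t)g\|\le C\|w\|_2 .
\end{equation}

(c) \emph{Growth.} Since $B$ is self-adjoint, \eqref{K} implies that
\[
\half\frac{\rm d}{{\rm d}t}\|g+\eta\|^2=u\,\Re\la g+\eta,-iK(g+\eta)\ra=u\,\Re\la\eta,-iK(\eta+iwBg)\ra .
\]
By \eqref{eta}, the modulus of the right side is at most $C(|w(t)|+\|w\|_2)\|w\|_2$. Integrating in time, we get
\[
\big|\Re\la g,\eta(T)\ra+\half\|\eta(T)\|^2\big|\le C\sqrt T\,\|w\|_2^2 .
\]
Combining this with \eqref{linear}, \eqref{chi} and \eqref{eta}, we find that for all $u\in\Uad$,
\[
F(u)-F(0)=-\Re\la g,\eta(T)\ra-\eps\Re\la\chi,y(T)\ra\ge\big(\half c^2-C\sqrt T-C|\eps|\big)[u]^2 .
\]
For small $T_0$ and $\eps_0$ this is \eqref{growth}.
\end{proof}

\begin{remark}
Given $s,r\ge0$ with $s+r<1$, take $\theta\in(s,1-r)$ and $\eps>0$. Together with Theorem~\ref{thm:LC}, this shows that the Legendre--Clebsch condition is necessary for all problems of class $(s,r)$ if and only if $s+r\ge1$. It also shows that $\kappa=0$ cannot be weakened to $\kappa<\infty$. Multiplying $\Psi_0$ and $\Psi_{dT}$ by positive constants multiplies $F(u)-F(0)$ and $R$ by their product, so both may be normalized to unit vectors.
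\end{remark}

\section{Second order sufficient optimality conditions}\label{sec:suff}

Let $F_0$ be the cost for the smooth data $\Psi_0=\varphi_1$, $\Psi_d(t)=e^{-it}\varphi_1$, $\Psi_{dT}=e^{-iT}\varphi_1$. Then $F_0(0)=0$, and $F_0(u)\ge c[u]^2$ on $\Uad$ by Lemma~\ref{lem:growth}. Hence
\begin{equation}\label{sosc}
\Lambda\equiv0,\qquad R\equiv\|b\varphi_1\|^2>0,\qquad\Q(v)\ge2c\,[v]^2\quad\text{for all }v\in L^1(0,T).
\end{equation}
The control $\uh=0$ consists of a single singular arc, so the structural hypotheses of \cite{ABK} hold, and \eqref{sosc} contains their sufficient condition. We show that for $s+r<2$ it does not imply optimality, even if finitely many further derivatives agree with those of $F_0$.

\begin{theorem}\label{thm:suff}
Let \eqref{hyppoly} hold. Let $T>0$, let $s,r\ge0$ satisfy $s+r<2$, and let $\ell\ge3$ be an integer. There exist data of class $(s,r)$ such that \eqref{sosc} holds and $D^kF(0)=D^kF_0(0)$ for $1\le k<\ell$, but $\uh=0$ is not a weak local solution.
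\end{theorem}

\begin{proof}
Increasing $s$ if necessary, we assume that $s+r>0$. We keep $\Psi_d(t)=e^{-it}\varphi_1$ and take
\[
\Psi_0=\varphi_1+\sum_{j\ge1}2^{-j}N_j^{-s}\varphi_{N_j},\qquad
\Psi_{dT}=e^{-iTA}\Big(\varphi_1+\sum_{j\ge1}2^{-j}N_j^{-r}z_j\,\varphi_{N_j+\ell d}\Big).
\]
The complex numbers $z_j$ of modulus $1$ and the integers $N_j>N_{j-1}+2\ell d$, where $N_0:=1$, are chosen below. These data are of class $(s,r)$. Let $F_j$ be the cost obtained by keeping the first $j$ terms of both series, and set $\Delta_j(u):=F_j(u)-F_j(0)$.

(a) \emph{Derivatives at $0$.} The term of order $k$ in the Dyson series of $W_u(t)$ is
\[
(-i)^k\int_{0<t_1<\dots<t_k<t}u(t_1)\cdots u(t_k)\,B(t_k)\cdots B(t_1)\dd t_1\cdots\dd t_k .
\]
Its norm is at most $(T\|u\|_\infty\|b\|_{L^\infty})^k/k!$, and it couples only indices at distance at most $kd$. Apart from the pair $(1,1)$, an index occurring in $\Psi_0$ and an index occurring in the targets are at distance at least $\ell d$. By \eqref{linear}, the functions $F$ and $F_j$ therefore have the same derivatives of orders $1,\dots,\ell-1$ at $0$ as $F_0$. By \eqref{RP} they have the same coefficient $R$. So \eqref{sosc} holds.

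(b) \emph{A resonant control.} Let $\tau:=\min(T,(\ell d)^{-2})$ and
\[
u^{\eps,N}(t):=\eps\one_{(0,\tau)}(t)\cos(2dNt),\qquad
a(\eps,N):=\la W_{u^{\eps,N}}(T)\varphi_N,\varphi_{N+\ell d}\ra .
\]
Note that $[u^{\eps,N}]=O(1/N)$. In $a(\eps,N)$ the Dyson terms of order less than $\ell$ vanish. Those of order greater than $\ell$ sum to $O(\eps^{\ell+1})$, uniformly in $N$. The term of order $\ell$ is
\[
(-i\beta_d\eps)^\ell\int_{0<t_1<\dots<t_\ell<\tau}\ \prod_{k=1}^\ell\cos(2dNt_k)\,e^{i(2dN+(2k-1)d^2)t_k}\dd t_1\cdots\dd t_\ell .
\]
By the Riemann--Lebesgue lemma, as $N\to\infty$ the integral tends to $2^{-\ell}$ times the integral of $\exp(i\sum_k(2k-1)d^2t_k)$ over the same simplex. The phase lies in $[0,1]$, so this limit is not zero. Hence
\begin{equation}\label{res}
\liminf_{N\to\infty}|a(\eps,N)|>0\quad\text{for all small }\eps>0 .
\end{equation}

(c) \emph{Choice of $N_j$ and $z_j$.} Fix $\eps_j\downarrow0$ such that \eqref{res} holds for each $\eps_j$ and the controls $u^{\eps_j,N}$ are feasible. We choose $N_j$ and $z_j$ inductively, and set $u_j:=u^{\eps_j,N_j}$. Suppose that this is done up to rank $j-1$, and write $N$ for $N_j$. The entries of $W_u(t)$ between an earlier index and one of $N$, $N+\ell d$ involve only Dyson terms of order at least $N/d-C$. They are therefore $O(N^{-2})$. By \eqref{linear}, uniformly on $\Uad$,
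\begin{equation}\label{step}
\Delta_j(u)=\Delta_{j-1}(u)-4^{-j}N^{-s-r}\,\Re\big(\bar z_j\la W_u(T)\varphi_N,\varphi_{N+\ell d}\ra\big)+O(N^{-2}).
\end{equation}
The data of $F_{j-1}$ are sine polynomials and $DF_{j-1}(0)=0$. So \eqref{linear} and Lemma~\ref{lem:poly} give $|\Delta_{j-1}(u)|\le C[u]^2$. Choose $z_j$ such that $\bar z_j\,a(\eps_j,N)\ge0$. By \eqref{res}, for large $N$,
\[
\Delta_j(u_j)\le C_jN^{-2}-c_jN^{-s-r},
\]
with $c_j>0$ and $C_j$ independent of $N$. Since $s+r<2$, this is negative for large $N$. By \eqref{step}, $\Delta_j-\Delta_{j-1}\to0$ uniformly as $N\to\infty$. So we can also require that
\[
|\Delta_j(u_k)-\Delta_{j-1}(u_k)|\le2^{-j}|\Delta_k(u_k)|\quad\text{for }1\le k<j .
\]
Letting $j\to\infty$, we obtain $F(u_k)-F(0)\le\half\Delta_k(u_k)<0$ for every $k$, while $\|u_k\|_\infty\le\eps_k\to0$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:jump}, \ref{thm:transfer} and~\ref{thm:suff} yield examples in every dimension. On $(0,\pi)\times\Omega'$, with $\Omega'$ bounded and $b=b(x_1)$, multiply the states and targets at time $t$ by $e^{-i\lambda t}\phi(x')$, where $(\lambda,\phi)$ is a normalized Dirichlet eigenpair of $\Omega'$. On the ball of radius $\pi$ in $\RR^3$, with $b=b(|x|)$, use the isometry $g\mapsto g(|x|)/(\sqrt{4\pi}\,|x|)$ onto the radial functions. Both transformations preserve $F$, $R$ and the class of the data.
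\end{remark}

\section{Approximation by regular data}\label{sec:approx}

In \cite[Section~8]{ABK} a singular arc is observed numerically and found to be stable under discretization. The singular arc of Theorem~\ref{thm:transfer} is lost when the data are smoothed, for example by truncating their Fourier series, despite the quadratic growth.

\begin{proposition}
Take the data of Theorem~\ref{thm:transfer} with $\eps>0$. Let $\Psi_0^k,\Psi_{dT}^k\in H^1_0$ converge in $H$ to $\Psi_0,\Psi_{dT}$, and let $u_k$ be a global solution for the data $(\Psi_0^k,0,\Psi_{dT}^k)$. Then $[u_k]\to0$, but for large $k$ we have $u_k(t)\in\{u_m,u_M\}$ a.e. In particular $u_k$ does not converge to $\uh=0$ in $L^1(0,T)$.
\end{proposition}

\begin{proof}
The propagators are unitary, so the costs converge uniformly on $\Uad$. By \eqref{growth}, $[u_k]\to0$. The primitives of the $u_k$ are uniformly Lipschitz, and hence tend to $0$ uniformly. For $\phi\in V^1$, estimate \eqref{weak} with initial state $\phi$ gives
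\[
\|W_{u_k}(t)\phi-\phi\|^2=-2\Re\la W_{u_k}(t)\phi-\phi,\phi\ra\to0\quad\text{uniformly in }t .
\]
By unitarity the same convergence holds for all $\phi\in H$, and for the inverse operators. So the states and the functions \eqref{defP} converge in $C([0,T];H)$. By \eqref{RP}, the corresponding coefficients $R_k$ converge uniformly to $-2\eps d^2\beta_d^2<0$. The approximate data are of class $(1,1)$, so by Theorem~\ref{thm:LC} the inactive set of $u_k$ has measure zero for large $k$.
\end{proof}

\end{document}
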